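# A Short Proof of the Eigenvalue Bound for Nonsymmetric Quadratic Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hadley, Rendl and Wolkowicz bounded the objective function of a Quadratic Assignment Problem with arbitrary real data by scalar products of the eigenvalues of two Hermitian matrices. We give a short, self-contained proof of their theorem. The symmetrization takes one line. The underlying trace inequality follows by subtracting one auxiliary matrix and bounding Rayleigh quotients by largest eigenvalues. The Hoffman-Wielandt type inequalities of the same authors for real matrices follow at once.

**Keywords:** nonsymmetric quadratic assignment problems, eigenvalue bound, trace inequality, Hoffman-Wielandt inequality.

## 1 Introduction

An instance of the *Quadratic Assignment Problem* (QAP) consists of two real $n\times n$ matrices $A$ and $B$. The task is the following.

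**QAP:** Find a permutation matrix $X$ for which $f(X):=\operatorname{tr}AXB^tX^t$ is smallest.

For symmetric data, Finke, Burkard and Rendl [5] and Rendl and Wolkowicz [10] enclosed $f(X)$ between the minimal and maximal scalar products of the eigenvalues of $A$ and $B$. Hadley, Rendl and Wolkowicz [6, Theorem 3.2] removed the symmetry assumption by passing to suitable Hermitian matrices. Their proof shows that this passage preserves $f$, and then quotes the Hermitian form of the bound. The quoted result carries most of the difficulty. It is a classical trace inequality [9, 11], equivalent to the Hermitian case of the Hoffman-Wielandt inequality [8].

Several proofs of that inequality are known. Hoffman and Wielandt use Birkhoff's theorem on doubly stochastic matrices. A second route combines Fan's maximum principle [4] with summation by parts. The shortest proof we know expands both matrices in nested projections; see Bourin and Zhang [3, Corollary 3.8 and Lemma 3.10]. The closest in spirit to ours is the argument of Anstreicher and Wolkowicz [2], who recover the symmetric bound by Lagrangian relaxation and the duality theory of the linear assignment problem.

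Here we prove the theorem of [6], including the trace inequality, from the spectral theorem. The idea is to write down one matrix $T$ that turns each term of the bound, up to a correction, into a *largest* eigenvalue. The corrections add up to $\operatorname{tr}T$ and cancel. The eigenvalues of $T$ are classical assignment multipliers, but no optimization theory is needed to use them.

Section 2 treats Hermitian matrices and Section 3 completes the proof of the main theorem. Section 4 deduces the Hoffman-Wielandt type inequalities of [6]. Section 5 compares the argument with earlier ones and identifies the borrowed ideas.

## 2 The Trace Inequality and Symmetric QAPs

All matrices are $n\times n$. We write $M^t$ for the transpose, $M^*$ for the conjugate transpose, and $\|M\|^2=\operatorname{tr}MM^*$. For Hermitian $M$, the vector $\lambda(M)$ lists the eigenvalues with multiplicity in nonincreasing order. For $a,b\in\mathbb R^n$, the smallest and largest values of $\sum_j a_jb_{\pi(j)}$ over all permutations $\pi$ are denoted by $\langle a,b\rangle_-$ and $\langle a,b\rangle_+$.

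A Hermitian matrix $M$ has an orthonormal basis of eigenvectors. Expanding a unit vector $u$ in this basis shows that $u^*Mu$ is at most the largest eigenvalue of $M$. We need no other facts about eigenvalues.

**Theorem 2.1** *Let $H$ and $K$ be Hermitian, with $a=\lambda(H)$ and $b=\lambda(K)$. Then*

$$\operatorname{tr}HK\le\sum_j a_jb_j .$$

**Proof.** Take orthonormal bases with $Hu_j=a_ju_j$ and $Kv_k=b_kv_k$. Put

$$T=\sum_k t_kv_kv_k^*,\qquad\text{where}\quad t_1=0,\quad t_{k+1}=t_k+a_k(b_{k+1}-b_k). \tag{1}$$

Fix $j$. The Hermitian matrix $a_jK-T$ has the eigenvalues $a_jb_k-t_k$, $k=1,\dots,n$. Passing from $k$ to $k+1$ changes this number by

$$(a_k-a_j)(b_k-b_{k+1}),$$

which is $\ge0$ for $k<j$ and $\le0$ for $k\ge j$. The largest eigenvalue therefore occurs at $k=j$. Hence

$$\operatorname{tr}HK-\operatorname{tr}T=\sum_j u_j^*(a_jK-T)u_j\le\sum_j(a_jb_j-t_j)=\sum_ja_jb_j-\operatorname{tr}T.\qquad\square$$

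The eigenvalues may have either sign and may be repeated. Taking $H=A$ and $K=\pm XBX^t$ gives the eigenvalue bound for symmetric QAPs.

## 3 Nonsymmetric Problems

Let $\omega=(1+i)/2$. For a real matrix $A$, the *positive Hermitian part* introduced in [6], and denoted there by $\tilde A_+$, is the Hermitian matrix

$$\tilde A=\frac{A+A^t}{2}+i\,\frac{A-A^t}{2}=\omega A+\bar\omega A^t .$$

**Lemma 3.1** *If $A$ and $C$ are real, then $\operatorname{tr}\tilde A\tilde C=\operatorname{tr}AC^t$.*

**Proof.** A matrix and its transpose have the same trace, $\omega^2+\bar\omega^2=0$, and $2\omega\bar\omega=1$. So

$$\operatorname{tr}\tilde A\tilde C=(\omega^2+\bar\omega^2)\operatorname{tr}AC+2\omega\bar\omega\operatorname{tr}AC^t=\operatorname{tr}AC^t.\qquad\square$$

We can now prove the main theorem of [6].

**Theorem 3.1** *Let $A$ and $B$ be real, with $a=\lambda(\tilde A)$ and $b=\lambda(\tilde B)$. For every real orthogonal matrix $X$, and in particular for every permutation matrix,*

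$$\langle a,b\rangle_-\le\sum_ja_jb_{n+1-j}\le\operatorname{tr}AXB^tX^t\le\sum_ja_jb_j\le\langle a,b\rangle_+ . \tag{2}$$

**Proof.** Let $C=XBX^t$. Then $\tilde C=X\tilde BX^t$ is similar to $\tilde B$. By Lemma 3.1 and Theorem 2.1,

$$\operatorname{tr}AXB^tX^t=\operatorname{tr}AC^t=\operatorname{tr}\tilde A\tilde C\le\sum_ja_jb_j .$$

Replacing $B$ by $-B$ replaces $b_j$ by $-b_{n+1-j}$ and gives the lower bound. The two outer inequalities hold by definition. $\square$

The outer inequalities in (2) are in fact equalities. To see this, apply the inner ones to $A=\operatorname{diag}(a)$, $B=\operatorname{diag}(b)$ and all permutation matrices $X$.

The formula $\tilde C=X\tilde BX^t$ holds for every real $X$. So Lemma 3.1 also contains the general symmetrization identity $f(X)=\operatorname{tr}\tilde AX\tilde BX^t$ of [6, Theorem 3.1].

## 4 Inequalities of Hoffman-Wielandt Type

The next statement is [6, Theorem 4.1], with the permutations made explicit.

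**Theorem 4.1** *Let $A$ and $B$ be real, with $a=\lambda(\tilde A)$ and $b=\lambda(\tilde B)$. Then*

$$\sum_j(a_j-b_j)^2\le\|A-B\|^2\le\sum_j(a_j-b_{n+1-j})^2 .$$

**Proof.** Lemma 3.1 gives $\|A\|^2=\operatorname{tr}\tilde A^2=\sum_ja_j^2$, and likewise for $B$. Thus

$$\|A-B\|^2=\sum_ja_j^2+\sum_jb_j^2-2\operatorname{tr}AB^t .$$

Now apply (2) with $X=I$. $\square$

## 5 Discussion and Summary

The theorems above are known. What we offer is the proof, which consists of the definition (1), one sign check and two trace computations. It shortens both halves of the argument in [6].

For the symmetrization, Lemma 3.1 replaces an orthogonality lemma for symmetric and skew-symmetric matrices and two separate expansions. The description of $\tilde A$ as the Hermitian part of $(1+i)A$ is already in [6], where it is used for majorization results.

For the trace inequality, the earlier routes each pass through an intermediate result that is not needed here.

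- The proof in [8] needs the extreme points of the set of doubly stochastic matrices.
- The majorization proof needs Fan's bound on the sum of any $k$ diagonal entries. We use only the case $k=1$, and no summation by parts follows it.
- The proof in [3] shifts both matrices to make them positive, aligns their eigenbases, and expands each in nested projections. It then proves the inequality for every pair of projections and recombines. We work with $H$ and $K$ as given, and take a single sum of Rayleigh quotients.
- The proof in [2] forms a semidefinite dual in two matrix variables and reduces it to a linear program, whose value comes from linear programming duality. We need one explicit matrix and no dual problem.

Two ideas in the proof of Theorem 2.1 are borrowed. The first is the sequence $t_k$. With $s_j=a_jb_j-t_j$, the sign check says that $s_j+t_k\ge a_jb_k$, with equality for $k=j$ and $k=j+1$. This is the familiar staircase dual solution for an assignment problem with Monge structure (compare [7]). Dual solutions of this assignment problem are the multipliers used for the QAP in [1, 2].

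The second is the cancellation of $\operatorname{tr}T$, which is the mechanism of Klein's inequality (see [12, Proposition 8.3.5]). Indeed, the points $(b_k,t_k)$ lie on the graph of a piecewise linear convex function $\varphi$ that has a supporting line of slope $a_j$ at $b_j$, and $T=\varphi(K)$. These interpretations explain the choice (1), but the proof uses neither of them.
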